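# The Price of Efficiency in Online Submodular Minimization: Tight Trade-offs between Queries and Gap-Dependent Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

For online submodular minimization with full information, the published bounds on the regret in the stochastic model are $O(n/\Delta)$ and $\Omega(1/\Delta)$, where $n$ is the size of the underlying set and $\Delta$ is the suboptimality gap. This paper asks how the regret depends on the number $Q$ of function values that the player actually reads. Over a wide range of parameters, the answer is $\Theta(n/(\Delta\log Q))$. In particular, the optimal regret in polynomial time is $\Theta(n/(\Delta\log(n/\Delta)))$. The lower bound needs no complexity assumption. The matching algorithm does not know $\Delta$, and it retains the known guarantees for adversarial and corrupted environments. We also find a threshold at $\Delta\asymp1/\log n$, where the best polynomial-time regret jumps from polylogarithmic to superlinear in $n$.

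## 1. Introduction

In *online submodular minimization*, a player selects a set $X_t\subseteq[n]$ in each round $t$ and pays $f_t(X_t)$, where $f_t:2^{[n]}\to[0,1]$ is submodular. Performance is measured by the regret

$$R_T=\max_{X\subseteq[n]}\mathbf E\left[\sum_{t=1}^T\big(f_t(X_t)-f_t(X)\big)\right].$$

We study the full-information setting, in which the player may evaluate $f_t$ on any set once $X_t$ has been chosen.

**Previous studies** Hazan & Kale (2012) showed that the optimal adversarial regret is $\Theta(\sqrt{nT})$ and that it is attained in polynomial time. Ito (2022) gave a best-of-both-worlds (BOBW) algorithm that also has regret $O(n/\Delta)$ for i.i.d. costs with gap $\Delta$. The lower bound in that paper is $\Omega(1/\Delta)$ and comes from linear costs. It leaves open whether submodular costs are any harder than linear ones.

**Motivations** A linear cost can be read completely with $n+1$ evaluations. A submodular cost has $2^n$ values, so an efficient player reads almost none of its "full" information. In the adversarial model this does no harm, since $n+1$ evaluations per round already give the optimal regret. We ask whether the same holds for gap-dependent regret:

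> *Does reading more of each cost function reduce the regret, and at what rate?*

One might expect no benefit, because the empirical average of the costs can be minimized exactly in polynomial time. This expectation turns out to be wrong.

**Contributions** We determine the rate. The results are summarized in Table 1.

- An algorithm with $Q$ queries has regret $\Omega(n/(\Delta\log Q))$ whenever $\log Q\le c\min\{n,1/\Delta\}$ (Theorem 5.1). For efficient algorithms, this raises the published lower bound by a factor of $n/\log(n/\Delta)$.
- A BOBW algorithm matches this bound up to a constant factor (Theorem 4.7 and Corollary 5.3). Its polynomial-time version improves $O(n/\Delta)$ to $O(n/(\Delta\log(n/\Delta)))$.
- The restriction $\log Q\le c/\Delta$ is necessary (Proposition 4.10). For example, at $\Delta=1/\log^2n$, quasi-polynomial time gives regret $O(\log^5n)$, while polynomial time forces regret $\Omega(n\log n)$.

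*Table 1. Regret in the stochastic model. Parameter ranges are given in Corollaries 5.3 and 5.4.*

| Resources | Upper bound | Lower bound |
|---|---|---|
| Polynomial time (Ito, 2022) | $O(n/\Delta)$ | $\Omega(1/\Delta)$ |
| Polynomial time **[This work]** | $O\big(\frac{n}{\Delta\log(n/\Delta)}\big)$ | $\Omega\big(\frac{n}{\Delta\log(n/\Delta)}\big)$ |
| $Q$ queries **[This work]** | $O\big(\frac{n}{\Delta\log Q}\big)$ | $\Omega\big(\frac{n}{\Delta\log Q}\big)$ |

The upper bound rests on a structural result (Theorem 4.4). Consider the sets that become minimizers of a submodular function, with gap $\delta$, after some linear perturbation of Euclidean norm at most $k\delta/\sqrt n$. There are at most $e^{22k}$ such sets, regardless of $n$, and one randomized polynomial-time procedure outputs each of them with probability at least $e^{-22k}$. The optimal set is likely to be of this kind for the empirical cost after $O(n/(k\Delta)^2)$ rounds.

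The lower bound hides the optimal set behind two matroid constructions, one narrow and one wide. The noise in the costs carries information only about a perturbed copy of this set.

## 2. Related Work

The closest work is that of Ito (2022), whose bounds are the best published gap-dependent bounds for this problem that we know of. Recent papers give small-loss bounds (Sakaue & Yoshida, 2026; Sakaue, 2026), which grow with $T$ when the optimal set has positive mean cost. Trade-offs between regret and oracle calls have been studied for optimization oracles (Hazan & Koren, 2016; Attias et al., 2026). Shamir (2014) studies related limits under memory and communication constraints.

Several ingredients come from earlier work. Bounding the number of solutions through the success probability of a randomized algorithm follows Karger & Stein (1996). Lemma 4.5 is a perceptron argument (Novikoff, 1962). Combining an algorithm with a safe baseline is a standard device; see, e.g., Sani et al. (2014).

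Chakrabarty et al. (2023) use two facts that we also need: a small marginal value certifies membership in the minimizer, and a chain contains few large marginal values. Related tree decompositions appear in Gupta et al. (2011) and Feldman et al. (2013). Proposition 4.10 is a direct adaptation of these ideas. Its cost is exponential in the range of the function divided by the gap. Theorem 4.4 replaces the range by the size of an unknown perturbation.

Matroid rank functions that hide a random set from a value oracle were used by Goemans et al. (2009) and Svitkina & Fleischer (2011). We use functions of the same form. The additional difficulty here is that the hidden set must be the unique unconstrained minimizer of the mean cost.

## 3. Problem Setting

Let $n\ge3$. Logarithms are natural. We write $\bar X=[n]\setminus X$, $g(Z\mid A)=g(A\cup Z)-g(A)$, and $b(Z)=\sum_{i\in Z}b_i$ for a vector $b$. All costs are submodular with values in $[0,1]$.

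**Stochastic model** The costs are i.i.d. with mean $\bar f$. The function $\bar f$ has a unique minimizer $X^*$, and the gap is $\Delta=\min_{X\ne X^*}\bar f(X)-\bar f(X^*)$.

**Adversarial model** Each $f_t$ may depend on the past, but not on the player's randomization in round $t$.

**Stochastic model with adversarial corruptions (SwA)** Costs $f'_t$ are generated as in the stochastic model, and an adversary of the above kind replaces them by $f_t$. The quantities $\bar f$, $X^*$ and $\Delta$ refer to $f'_t$. We put $C=\mathbf E\sum_{t\le T}\|f_t-f'_t\|_\infty$. This is at least the corruption level of Ito (2022), who takes the expectation inside the norm.

**Queries** The player learns about costs only through queries. A query returns one value $f_s(Y)$ and can be made at any time after $X_s$ is chosen. Queries, arithmetic operations and random draws take unit time. An algorithm runs in *polynomial time* if its first $t$ rounds take time $\mathrm{poly}(n,t)$.

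Let $R_T^*(n,\Delta,Q)$ be the minimax regret over stochastic environments with gap $\Delta$, among algorithms that always make at most $Q$ queries in the first $n/\Delta^2$ rounds. This is the relevant period, because $O(n/\Delta^2)$ samples suffice for empirical minimization to find $X^*$.

## 4. Proposed Algorithms

### 4.1. Preliminary

Submodularity of $g$ gives $g(Z\mid A)\ge g(Z\mid B)$ when $A\subseteq B$ and $Z\cap B=\emptyset$. It also gives

$$g(Y)-g(X)\ge[g(X\cup Y)-g(X)]+[g(X\cap Y)-g(X)].\tag{1}$$

A submodular function can be minimized in strongly polynomial time (Iwata et al., 2001). Minimizing it over nonempty sets takes $n$ such calls.

Let $h$ be a set function on $W$ with $h(\emptyset)=0$. The *greedy vector* of an ordering of $W$ assigns to each element its marginal value with respect to its predecessors.

**Lemma 4.1** (Edmonds, 1970; see Fujishige, 2005). *Let $h$ be submodular. Every convex combination $y$ of greedy vectors satisfies $y(W)=h(W)$ and $y(Z)\le h(Z)$ for all $Z\subseteq W$. If $h\ge0$, some such $y$ is nonnegative.*

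Suppose the values of $h$ lie in an interval of length one, and let $P=\{i:y_i>0\}$. Then the lemma yields

$$y(P)\le h(P)\le1,\qquad y(W\setminus P)\ge h(W)-h(P)\ge-1.\tag{2}$$

**Lemma 4.2** (Ito, 2022, Theorem 4.3). *There is a polynomial-time algorithm that, given only $n$, has regret $O(\sqrt{nT})$ in the adversarial model and $O(n/\Delta+\sqrt{Cn/\Delta})$ in the SwA model.*

We call this algorithm the *baseline*.

### 4.2. Algorithm for sampling stable sets

**Definition 4.3.** A set $X$ is *$(\delta,k)$-stable* for a submodular function $g$ if there is $b\in\mathbb R_{\ge0}^n$ with $\|b\|_2\le k\delta/\sqrt n$ such that

$$g(Y)-g(X)\ge\delta-b(Y\triangle X)\qquad\text{for all }Y\ne X.\tag{3}$$

Equivalently, $X$ minimizes $g+w$ with gap at least $\delta$ for some linear $w$ with $\|w\|_2\le k\delta/\sqrt n$. By (1), it suffices to check (3) for subsets and supersets of $X$.

Algorithm 1 grows a set $A^1$ intended to become $X$ and a set $A^0$ intended to become $\bar X$. Put $g^1(Y)=g(Y)$ and $g^0(Y)=g(\bar Y)$, both of which are submodular. Each side $a\in\{0,1\}$ keeps penalty vectors $\lambda^{a,\ell}$ at levels $\ell=0,\dots,L$. The pair $(a,\ell)$ is *violated* if

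$$\min_{\emptyset\ne U\subseteq[n]\setminus A^a}\big\{g^a(U\mid A^a)+\lambda^{a,\ell}(U)\big\}<\delta.\tag{4}$$

A set $U$ that is this cheap probably belongs to side $a$, although the unknown perturbation can make the evidence misleading. The algorithm therefore accepts at most one random element of $U$. It also raises the penalty on $U$, so that misleading evidence is used up. It guesses blindly only when no pair is violated.

---
**Algorithm 1** Sampling a stable set

**Require:** A submodular $g:2^{[n]}\to[0,1]$, $\delta\in(0,1]$, and $k\ge1$.

1. Set $\sigma=k\delta/n$ and $\eta=\delta/(8n)$. Let $L\ge0$ be the least integer with $2^L\sigma\ge2$.
2. Set $A^0=A^1=\emptyset$ and $\lambda^{a,\ell}_i=2^\ell\sigma$ for all $a,\ell,i$.
3. While $A^0\cup A^1\ne[n]$, perform one of the following steps, breaking ties by a fixed rule.
   - *Penalty step.* If some pair is violated, take a violated pair $(a,\ell)$ with the largest $\ell$, and a minimizer $U$ in (4). Add $\eta$ to $\lambda_i^{a,\ell}$ for each $i\in U$. Draw $j$ uniformly from $[2n]$, and add $j$ to $A^a$ if $j\in U$.
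   - *Coin step.* Otherwise, add the smallest element outside $A^0\cup A^1$ to $A^0$ or $A^1$ according to a fair coin.
4. Return $A^1$.
---

**Theorem 4.4.** *Algorithm 1 runs in time $\mathrm{poly}(n,1/\delta)$ and returns each $(\delta,k)$-stable set with probability at least $e^{-22k}$. In particular, there are at most $e^{22k}$ such sets.*

The exponent has the right order. Suppose that $k$ divides $n$ and $k\delta\le1$. Partition $[n]$ into $k$ equal blocks, and let $g(Y)$ be $\delta$ times the number of blocks that $Y$ splits. All $2^k$ unions of blocks are then stable, with $b_i=k\delta/n$.

For the proof, fix a stable set $X$ and its vector $b$. Write $X^1=X$ and $X^0=\bar X$. The *guided process* is Algorithm 1 with two changes: every coin step chooses the correct side, and every penalty step draws $j$ uniformly from $[2n]\setminus(U\setminus X^a)$. This process maintains $A^a\subseteq X^a$, so it returns $X$. The next two lemmas bound the cost of this guidance. Proofs not given in the main text are in the appendix.

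**Lemma 4.5.** *In every run of the guided process, the sum of $|U\setminus X^a|$ over all penalty steps is at most $16kn$.*

**Lemma 4.6.** *The number $F$ of coin steps in the guided process has expectation at most $8k$.*

*Proof of Theorem 4.4.* A penalty coordinate is raised only while it is below $1+\delta\le2$. Hence both processes have at most $2(L+1)n(2/\eta+1)$ penalty steps and at most $n$ coin steps. Each step needs at most $2(L+1)n$ submodular minimizations, and $L=O(\log(n/\delta))$. This proves the time bound.

Consider any run of the guided process. Its probability under Algorithm 1 is its guided probability multiplied by

$$2^{-F}\prod_{\text{penalty steps}}\Big(1-\frac{|U\setminus X^a|}{2n}\Big)\ge2^{-F}e^{-16k}.$$

The inequality uses Lemma 4.5 and $1-x\ge e^{-2x}$ for $0\le x\le1/2$. Sum over guided runs and apply Jensen's inequality and Lemma 4.6. The probability of returning $X$ is then at least $2^{-8k}e^{-16k}\ge e^{-22k}$. □

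### 4.3. Algorithm for the online problem

Algorithm 2 builds a list of candidates from one half of the past costs and chooses among them using the other half. It then mixes this choice with that of the baseline.

---
**Algorithm 2** A BOBW algorithm with adjustable query complexity

**Require:** $n$ and a parameter $k\ge0$.

*List learner.* Propose $X'_1=X'_2=\emptyset$. For $m=1,2,4,\dots$, do the following after round $2m$.

1. Let $\hat f_m$ be the average of $f_1,\dots,f_m$, and $\check f_m$ the average of $f_{m+1},\dots,f_{2m}$. Set $k_m=k+\log(nm)$.
2. For each $\delta\in\{1,\frac12,\frac14,\dots,\frac1{4m}\}$, run Algorithm 1 on $(\hat f_m,\delta,k_m)$ independently $\lceil me^{22k_m}\rceil$ times.
3. Let $\mathcal L_m$ consist of all the outputs and one minimizer of $\hat f_m$.
4. Choose $Y_m\in\arg\min_{Y\in\mathcal L_m}\check f_m(Y)$, and propose $X'_t=Y_m$ for $2m<t\le4m$.

*Combination.* Run the baseline in parallel, and denote its proposals by $X''_t$. Start with $p=1/2$. In round $t$, do the following.

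5. Play $X'_t$ with probability $p$, and $X''_t$ otherwise.
6. If this is the $s$-th round with $X'_t\ne X''_t$, replace $p$ by the projection of $p-(f_t(X'_t)-f_t(X''_t))/\sqrt s$ onto $[0,1]$.
---

By Theorem 4.4, the first $t$ rounds take time $e^{22k}\mathrm{poly}(n,t)$. The choice $k=0$ therefore gives a polynomial-time algorithm.

**Theorem 4.7.** *Algorithm 2 has regret $O(\sqrt{nT})$ in the adversarial model and $O(n/\Delta+\sqrt{Cn/\Delta})$ in the SwA model. In the stochastic model, suppose that $K:=k+\log(n/\Delta)\le\sqrt n$. Then, for every $\kappa\in[2,K]$ with $\Delta\kappa\log(e\kappa)\le1$,*

$$R_T=O\Big(\frac{n}{\kappa\Delta}\Big).$$

*All implied constants are absolute.*

The proof uses two lemmas about the stochastic model. The first shows that $X^*$ becomes stable after a $1/\kappa^2$ fraction of the $n/\Delta^2$ rounds needed for uniform convergence.

**Lemma 4.8.** *Let $2\le\kappa\le n$ satisfy $\Delta\kappa\log(e\kappa)\le1$, and put $m_0=n/(\kappa\Delta)^2$. For each $\delta\in[\Delta/4,\Delta/2]$, the set $X^*$ is $(\delta,\kappa)$-stable for $\hat f_m$ with probability at least $1-304m_0/m$.*

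The second bounds the cost of choosing from a list. Put $e_m=\bar f(Y_m)-\bar f(X^*)$. Sums over $m$ always range over powers of two.

**Lemma 4.9.** *Suppose that each $\mathcal L_m$ is independent of $\check f_m$, and that $\log|\mathcal L_m|=O(K+\log(1+m\Delta^2))$ for some $K\ge1$. Then*

$$\sum_m2m\,\mathbf E\big[e_m\mathbf 1[X^*\in\mathcal L_m]\big]=O(K/\Delta).$$

*Proof of Theorem 4.7.* Since $\mathcal L_m$ contains a minimizer of $\hat f_m$,

$$e_m\le2\|\hat f_m-\bar f\|_\infty+2\|\check f_m-\bar f\|_\infty.\tag{5}$$

In the stochastic model, Hoeffding's inequality shows that each norm is at least $x$ with probability at most $2^{n+1}e^{-2mx^2}$. Therefore

$$(\mathbf E[e_m^4])^{1/4}=O(\sqrt{n/m}).\tag{6}$$

*The list learner.* Its regret in the stochastic model is at most $2+\sum_m2m\,\mathbf E[e_m]$. Let $m_0=n/(\kappa\Delta)^2$, which is at least $1/\Delta^2$. By (6), the terms with $m\le m_0$ sum to $O(\sqrt{nm_0})=O(n/(\kappa\Delta))$.

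Let $m>m_0$. Then $m\ge1/\Delta$, so $k_m\ge\kappa$ and Step 2 uses some $\delta\in[\Delta/4,\Delta/2]$. A $(\delta,\kappa)$-stable set is also $(\delta,k_m)$-stable. Lemma 4.8 and Theorem 4.4 thus give

$$\Pr[X^*\notin\mathcal L_m]\le304m_0/m+e^{-m}\le305m_0/m.$$

By Hölder's inequality and (6),

$$\sum_{m>m_0}2m\,\mathbf E\big[e_m\mathbf 1[X^*\notin\mathcal L_m]\big]=O\Big(\sum_{m>m_0}\sqrt{nm}\,(m_0/m)^{3/4}\Big)=O(\sqrt{nm_0}).$$

Moreover, $\log|\mathcal L_m|=O(k+\log(nm))=O(K+\log(1+m\Delta^2))$. Lemma 4.9 bounds the remaining terms by $O(K/\Delta)$. Since $K\kappa\le n$, the list learner has regret $O(n/(\kappa\Delta))$.

*The combination.* Let $D$ be the number of rounds with $X'_t\ne X''_t$. Step 6 is projected gradient descent on $[0,1]$ with gradients bounded by one, so its regret is at most $\frac32\sqrt D$ on every sequence (Zinkevich, 2003). Hence $R_T$ exceeds the regret of either component by at most $\frac32\sqrt{\mathbf E[D]}$. Lemma 4.2 applies to the baseline, as the rest of Algorithm 2 can be regarded as part of its environment. Together with $D\le T$, this gives the adversarial bound.

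Now consider the SwA model, and let $\hat C=\sum_{t\le T}\|f_t-f'_t\|_\infty$. By (5), $Y_m\ne X^*$ implies that $m\le4\hat C/\Delta$, or that one of the two uncorrupted averages is at sup-distance at least $\Delta/8$ from $\bar f$. The expected number of rounds with $X'_t\ne X^*$ is therefore at most

$$2+\frac{16C}{\Delta}+\sum_m2m\min\{1,2^{n+2}e^{-m\Delta^2/32}\}=O\Big(\frac n{\Delta^2}+\frac C\Delta\Big).$$

If $R''_T$ is the regret of the baseline, then

$$\Delta\sum_t\Pr[X''_t\ne X^*]\le R''_T+2C=O(n/\Delta+C).$$

It follows that $\sqrt{\mathbf E[D]}=O(\sqrt n/\Delta+\sqrt{C/\Delta})$. Comparison with the baseline gives the SwA bound. For $C=0$, comparison with the list learner gives the stochastic bound, because $\sqrt n\le n/\kappa$. □

### 4.4. Algorithm for large gaps

When $e^{O(1/\Delta)}$ time is affordable, a simpler list removes the factor $n$.

**Proposition 4.10.** *There is an algorithm that, given $\Delta$, takes time $2^{4/\Delta}\mathrm{poly}(n,t)$ for the first $t$ rounds and has regret $O(\Delta^{-2}\log n)$ in the stochastic model.*

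## 5. Lower Bounds

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $Q\ge2$ satisfy $\log Q\le c\min\{n,1/\Delta\}$, and let $T\ge T_Q:=n/(\Delta\log Q)^2$. Suppose that a randomized algorithm always makes at most $Q$ queries in the first $T_Q$ rounds. Then there is a stochastic environment with gap exactly $\Delta$ in which*

$$R_T=\Omega\Big(\frac n{\Delta\log Q}\Big).$$

*Computation between queries is unrestricted.*

**Hidden functions** For $X\subseteq[n]$ and $\beta,d>0$, define

$$r_X^{\beta,d}(Y)=\min\big\{\beta+d,\ |Y\setminus X|+\min\{|Y\cap X|,\beta\}\big\}.$$

This is a truncation of a monotone submodular function, so it is submodular. It equals $\min\{\beta+d,|Y|,\beta+|Y\setminus X|\}$. Consequently,

$$r_X^{\beta,d}(Y)=\min\{\beta+d,|Y|\}\quad\text{unless }|Y\cap X|>\beta\text{ and }|Y\setminus X|<d.\tag{7}$$

Set

$$M=\lceil80\log(20Q)\rceil,\qquad\theta=40M\Delta,\qquad d=\frac n{20},\qquad\beta=\frac n2-2d.$$

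If $c$ is small enough, then $n$ exceeds any prescribed constant, $M\le n/4$, $\theta\le1/2$, and $Q+1\le e^{0.08n}$. Define a narrow and a wide submodular function by

$$G_X(Y)=r_X^{M-1,1}(Y)+r_{\bar X}^{M-1,1}(\bar Y),\qquad H_X(Y)=r_X^{\beta,d}(Y)+r_{\bar X}^{\beta,d}(\bar Y).$$

Their counterparts that do not depend on $X$ are

$$G_0(Y)=\min\{|Y|,M\}+\min\{|\bar Y|,M\},$$
$$H_0(Y)=\min\{|Y|,\beta+d\}+\min\{|\bar Y|,\beta+d\}.$$

**Environment** Draw $X$ uniformly from $2^{[n]}$. Obtain $S$ from $X$ by flipping the membership of each element independently with probability $1/80$. Both sets then remain fixed.

In each round, independently draw $i_t$ uniformly from $[n]$, and draw a bit $s_t$ that equals $\mathbf 1[i_t\in S]$ with probability $\frac12+\theta$. The cost is

$$f_t(Y)=\Delta G_X(Y)+\frac\theta nH_X(Y)+\frac12\big|\mathbf 1[i_t\in Y]-s_t\big|.\tag{8}$$

The last term is modular. The first two terms sum to at most $2M\Delta+0.9\theta\le1/2$. Thus $f_t$ is submodular with values in $[0,1]$, and

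$$\bar f(Y)=\Delta G_X(Y)+\frac\theta n\big(H_X(Y)+|Y\triangle S|\big)+\text{constant}.\tag{9}$$

The narrow function creates the gap, but it is exposed to a player who can name $M$ elements of $X$. If the bits $s_t$ described $X$ itself, the coordinates with the most extreme observations would make this too easy. The copy $S$ keeps every coordinate of $X$ uncertain. The wide function then prevents the minimizer from moving from $X$ to $S$.

Call $(X,S)$ *typical* if $\big||X|-n/2\big|\le d$ and $1\le|X\triangle S|\le d/2$.

**Lemma 5.2.** *If $(X,S)$ is typical, then $X$ minimizes $\bar f$ with gap exactly $\Delta$. Moreover, every $Y$ with $|Y\triangle X|\ge n/5$ satisfies $\bar f(Y)-\bar f(X)\ge M\Delta$ and $H_X(Y)=H_0(Y)$.*

*Proof of Theorem 5.1.* Let $T_0=\lfloor n/(400\theta^2)\rfloor$, so that $1\le T_0\le T_Q$. Let $\omega$ consist of $(i_t,s_t)_{t\le T_0}$ and the algorithm's internal randomness.

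Define the *reference run* by running the algorithm for $T_0$ rounds with $G_0,H_0$ in place of $G_X,H_X$ in (8). This run makes at most $Q$ queries, and its queries and actions are functions of $\omega$. Fix $t\le T_0$. We bound the probabilities of three bad events.

*(i) Some set $Y$ queried in the reference run has $G_X(Y)\ne G_0(Y)$.* By (7), this requires either $Y\subseteq X$ with $|Y|\ge M$, or $\bar Y\subseteq\bar X$ with $|\bar Y|\ge M$. Given $(S,\omega)$, the coordinates of $X$ are independent, and each takes any specified value with probability at most $79/80$. The event therefore has probability at most $2Qe^{-M/80}\le0.1$.

*(ii) Some set queried in the reference run, or its action in round $t$, is at Hamming distance less than $n/5$ from $X$.* If $X$ were independent of $\omega$, Hoeffding's inequality would bound this probability by $(Q+1)e^{-0.18n}\le e^{-0.1n}$. Comparing the bits $s_t$ with fair coins bounds the mutual information:

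$$I(X;\omega)\le I(S;\omega)\le T_0\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\theta)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le4\theta^2T_0\le\frac n{100}.$$

If an event has probability $u$ under the joint law and $v$ under the product law, the data-processing inequality gives $u\log(1/v)\le I(X;\omega)+\log2$. Hence event (ii) has probability at most $0.1+7/n$.

*(iii) The pair $(X,S)$ is not typical.* By Hoeffding's inequality, this has probability at most $2e^{-n/200}+e^{-n/3200}+(79/80)^n$.

As $n$ is large, with probability at least $1/2$ none of these events occurs. In that case, Lemma 5.2 shows that every reference query has the same answer under (8). By induction on the queries, the real run coincides with the reference run. Lemma 5.2 then gives $\bar f(X_t)-\bar f(X)\ge M\Delta$.

For a typical pair, this difference is nonnegative in every round. Summing over $t\le T_0$ yields

$$\mathbf E_{X,S}\big[\mathbf 1[(X,S)\text{ is typical}]\,R_T\big]\ge\tfrac12M\Delta T_0=\Omega\Big(\frac n{M\Delta}\Big).$$

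Some typical pair attains this bound, and $M=O(\log Q)$. □

Combining the upper and lower bounds gives the trade-off.

**Corollary 5.3.** *There are absolute constants $c,c'>0$ such that*

$$R_T^*(n,\Delta,Q)=\Theta\Big(\frac n{\Delta\log Q}\Big)$$

*whenever $(n/\Delta)^{c'}\le Q\le e^{c\sqrt n}$, $\ \Delta\log Q\log\log Q\le c$, and $T\ge n/\Delta^2$.*

*Proof.* The lower bound is Theorem 5.1. For the upper bound, choose $c'\ge3$ so that Algorithm 2 makes at most $e^{22k}(n/\Delta)^{c'/2}$ queries in the first $n/\Delta^2$ rounds. Take $k=(\log Q)/44$. The budget is then respected, and $(\log Q)/44\le K\le\log Q$. For small $c$, Theorem 4.7 applies with $\kappa=K$. □

**Corollary 5.4.** *Consider the stochastic model with $n\to\infty$, $\Delta=\Delta(n)\ge e^{-\sqrt n/2}$, and $T\ge n/\Delta^2$.*

1. *If $\Delta=\Omega(1/\log n)$, a polynomial-time algorithm given $\Delta$ has regret $O(\log^3n)$.*
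2. *If $\Delta=o(1/\log n)$, every polynomial-time algorithm, even one given $\Delta$, has worst-case regret $\Omega\big(\frac n{\Delta\log(n/\Delta)}\big)=\omega(n)$. The constant depends on the degree of the polynomial.*
3. *If $\Delta\le1/\log^2n$, Algorithm 2 with $k=0$ has regret $O\big(\frac n{\Delta\log(n/\Delta)}\big)$.*

*Proof.* Part 1 is Proposition 4.10. Part 2 follows from Theorem 5.1 with $Q=(n/\Delta)^{O(1)}$, for which $\log Q=o(\min\{n,1/\Delta\})$. For part 3, apply Theorem 4.7 with $\kappa=K=\log(n/\Delta)$. For large $n$ we have $K\le\min\{\sqrt n,2/\sqrt\Delta\}$, so its conditions hold. □

**Remark 5.5.** Linear costs are much easier. Suppose $f_t(Y)=f_t(\emptyset)+w_t(Y)$. Then $\|w_t\|_1\le1$ and $|\mathbf E[w_{ti}]|\ge\Delta$, so $n\le1/\Delta$. Follow-the-leader treats the coordinates separately, and by Bernstein's inequality coordinate $i$ contributes regret $O(1+\mathbf E[w_{ti}^2]/\Delta)$. The total is $O(1/\Delta)$. For efficient algorithms and $e^{-\sqrt n/2}\le\Delta\le1/n$, submodular costs are thus harder than linear costs by a factor of $\Omega(n/\log(n/\Delta))$.

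## 6. Conclusions and Open Questions

The gap-dependent regret of online submodular minimization is inversely proportional to the logarithm of the query budget, throughout the range of Corollary 5.3. In polynomial time, the bound $O(n/\Delta)$ can be improved by a logarithmic factor and no further.

The trade-off is not determined in three ranges. For $\log Q\gg\sqrt n$, the cost of choosing from the list dominates our upper bound. For $1/\log\log Q\ll\Delta\log Q\ll1$, our bounds differ by a factor of at most $O(\log\log Q)$. For budgets below a fixed polynomial in $n/\Delta$, the lower bound holds but Algorithm 2 is too expensive. In particular, we do not know whether $n+1$ queries per round suffice to beat $n/\Delta$.

## A. Omitted Proofs

### A.1. Proof of Lemma 4.5

Fix $(a,\ell)$. Put $\tau=2^\ell\sigma$ and $\mu_i=\lambda_i^{a,\ell}-\tau$. Consider a penalty step for this pair in which $Z=U\setminus X^a$ is nonempty. Just before the step, define

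$$q(W)=g^a(W\mid A^a)+\lambda^{a,\ell}(W).$$

We have $q(U)-q(U\cap X^a)<\delta$. If $U\cap X^a$ is empty, this is (4). Otherwise the difference is at most zero, because $U$ minimizes $q$ over nonempty sets.

On the other hand, $A^a\cup(U\cap X^a)\subseteq X^a$. Submodularity and (3) give

$$q(U)-q(U\cap X^a)\ge g^a(Z\mid X^a)+\lambda^{a,\ell}(Z)\ge\delta-b(Z)+\tau|Z|+\mu(Z).$$

Hence $(\mu-b)(Z)\le-\tau|Z|$. Since $\eta\le\tau$, the step changes the potential $\sum_{i\notin X^a}(\mu_i-b_i)^2$ by

$$2\eta(\mu-b)(Z)+\eta^2|Z|\le-\eta\tau|Z|.$$

No other step changes this potential. It is nonnegative and starts at $\sum_{i\notin X^a}b_i^2$. The sum of $|Z|$ over the steps for $(a,\ell)$ is therefore at most $\sum_{i\notin X^a}b_i^2/(\eta2^\ell\sigma)$. Summing over $a$ and $\ell$ gives at most

$$\frac{2\|b\|_2^2}{\eta\sigma}\le2\cdot\frac{k^2\delta^2}n\cdot\frac{8n}\delta\cdot\frac n{k\delta}=16kn.\qquad\square$$

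### A.2. Proof of Lemma 4.6

Fix $a$. Let $N_\ell$ be the number of elements added to $A^a$ in penalty steps for $(a,\ell)$, and let $N_{-1}$ be the number added in coin steps. Level $L$ is never violated, since the left-hand side of (4) is at least $-1+2\ge\delta$. Thus $N_L=0$.

For $0\le\ell\le L$, define

$$\Phi_\ell=g^a(X^a)+\lambda^{a,\ell}(X^a)-\min_{Y\supseteq A^a}\big\{g^a(Y)+\lambda^{a,\ell}(Y)\big\}.$$

This quantity has the following properties.

- It is nonnegative, because $A^a\subseteq X^a$.
- By (3), its initial value is at most $\|b\|_1+2^\ell\sigma n\le2^{\ell+1}k\delta$.
- Raising $\lambda^{a,\ell}$ on $U$ increases it by at most $\eta|U\cap X^a|$.
- Adding an element to $A^a$ never increases it. If $(a,\ell)$ is not violated at that moment, it decreases by at least $\delta$. Indeed, the minimum is then attained at $A^a$, and every proper superset has a value larger by at least $\delta$.

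The algorithm always treats the highest violated level. So $(a,\ell)$ is not violated when an element counted by $N_{\ell-1}$ is added. It follows that

$$\delta N_{\ell-1}\le2^{\ell+1}k\delta+\eta\sum_{\text{steps for }(a,\ell)}|U\cap X^a|.$$

Given the past, a guided penalty step adds an element with probability at least $|U\cap X^a|/(2n)$. As the number of steps is bounded, the last sum has expectation at most $2n\,\mathbf E[N_\ell]$. Using $2n\eta=\delta/4$, we obtain

$$\mathbf E[N_{\ell-1}]\le2^{\ell+1}k+\tfrac14\mathbf E[N_\ell].$$

Therefore $\mathbf E[N_{-1}]\le\sum_{\ell\ge0}4^{-\ell}2^{\ell+1}k=4k$. Adding the two sides proves the lemma. □

### A.3. Proof of Lemma 4.8

For $Z\subseteq X^*$ or $Z\subseteq[n]\setminus X^*$, put

$$h_s(Z)=f_s(X^*\triangle Z)-f_s(X^*).$$

On each of these two ground sets, $h_s$ is submodular, and its mean $\bar h$ is at least $\Delta$ on nonempty sets. By Lemma 4.1, on each ground set some convex combination of greedy vectors of $\bar h$ is nonnegative. Concatenate the two vectors to get $\bar y\in\mathbb R^n_{\ge0}$.

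Define $y_s$ from $h_s$ using the same orderings and coefficients. The vectors $y_s$ are i.i.d. with mean $\bar y$, and $y_s(Z)\le h_s(Z)$ for the sets $Z$ above. By (2), these sets satisfy $|y_s(Z)|\le1$, and $\|y_s\|_2^2\le4$. Hence

$$\psi_s(Z):=h_s(Z)-y_s(Z)+\bar y(Z)\in[0,3],\qquad\mathbf E[\psi_s(Z)]=\bar h(Z).$$

Let hats denote averages over $s\le m$, and set

$$b_i=|\hat y_i-\bar y_i|+\frac{\kappa\delta}{2n}.$$

Since $\hat h(Z)=\hat\psi(Z)+(\hat y-\bar y)(Z)$,

$$\hat h(Z)+b(Z)\ge\hat\psi(Z)+\frac{\kappa\delta|Z|}{2n}.\tag{10}$$

By (1), stability follows if the right-hand side is at least $\delta$ for all nonempty $Z$, and $\|b\|_2\le\kappa\delta/\sqrt n$. We may assume $\rho:=m/m_0\ge304$, as the claim is otherwise trivial.

For $|Z|\ge2n/\kappa$, the right-hand side of (10) is at least $\delta$ because $\hat\psi\ge0$. For each smaller nonempty $Z$, the multiplicative Chernoff bound gives

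$$\Pr[\hat\psi(Z)<\Delta/2]\le e^{-m\Delta/24}.$$

There are at most $e^{2B}$ such sets, where $B=(n/\kappa)\log(e\kappa)\ge1$. The assumption on $\kappa$ gives $m_0\Delta\ge B$. So the probability that any of these sets fails is at most

$$e^{2B-\rho B/24}\le e^{-\rho/48}\le48/\rho.$$

Finally, $\|b\|_2\le\|\hat y-\bar y\|_2+\kappa\delta/(2\sqrt n)$ and $\mathbf E\|\hat y-\bar y\|_2^2\le4/m$. By Markov's inequality,

$$\Pr\Big[\|b\|_2>\frac{\kappa\delta}{\sqrt n}\Big]\le\frac{16n}{m\kappa^2\delta^2}\le\frac{256}\rho.$$

The two failure probabilities sum to at most $304/\rho$. □

### A.4. Proof of Lemma 4.9

Condition on a list that contains $X^*$. Then $\check f_m(Y_m)\le\check f_m(X^*)$. Hoeffding's inequality and a union bound give, for $x>0$,

$$\Pr[e_m\ge x\mid\mathcal L_m]\le|\mathcal L_m|\,e^{-mx^2/2}.\tag{11}$$

Let $m_1=c_1K/\Delta^2$, where the constant $c_1$ is large enough that $\log|\mathcal L_m|\le m\Delta^2/4$ for all $m>m_1$.

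For $m\le m_1$, we have $\log|\mathcal L_m|=O(K)$. Integrating (11) bounds the conditional mean of $e_m$ by $O(\sqrt{K/m})$. These terms contribute $O(\sqrt{Km_1})=O(K/\Delta)$.

For $m>m_1$, we use $e_m\in\{0\}\cup[\Delta,1]$. The conditional mean is at most

$$\Delta e^{-m\Delta^2/4}+\int_\Delta^\infty e^{-mx^2/4}\,dx\le\Big(\Delta+\frac2{m\Delta}\Big)e^{-m\Delta^2/4}.$$

Multiplying by $2m$ and summing over powers of two gives $O(1/\Delta)$. □

### A.5. Proof of Proposition 4.10

Run the list learner alone, with Steps 2 and 3 replaced by the following search. Let $g=\hat f_m$, and start from $A^0=A^1=\emptyset$. For $i=1,\dots,n$, element $i$ may be placed in $A^a$ if

$$g^{1-a}(\{i\}\mid A^{1-a})\ge\Delta/2.$$

Explore all permitted placements. Let $\mathcal L_m$ consist of $\emptyset$ and the sets $A^1$ at the ends of the complete paths.

If both placements of $i$ are permitted, then $i$ has marginal value at least $\Delta/2$ on whichever side it joins. Along a path, the marginal values of the elements joining one side are entries of a greedy vector. By (2), the positive ones sum to at most one. Each path therefore has at most $4/\Delta$ branching nodes, and the tree has at most $2^{4/\Delta}$ leaves. This proves the time bound.

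Suppose that $\hat f_m(X^*\triangle\{i\})-\hat f_m(X^*)\ge\Delta/2$ for all $i$. By submodularity, every placement on the path to $X^*$ is then permitted. Hoeffding's inequality gives $\Pr[X^*\notin\mathcal L_m]\le ne^{-m\Delta^2/8}$. These failures contribute regret at most

$$\sum_m2m\min\{1,ne^{-m\Delta^2/8}\}=O(\Delta^{-2}\log n).$$

Lemma 4.9 with $K=1/\Delta$ bounds the remaining regret by $O(\Delta^{-2})$. □

### A.6. Proof of Lemma 5.2

Typicality gives $|X|,|\bar X|\ge\beta+d$. Let $\Gamma(Y)=H_X(Y)+|Y\triangle S|$, which is submodular. For $Z\subseteq\bar X$ with $|Z|=z$, we have

$$r_X^{\beta,d}(X\cup Z)=\beta+\min\{z,d\},$$
$$r_{\bar X}^{\beta,d}(\bar X\setminus Z)=\min\{|\bar X|-z,\beta\}\ge\beta-z+\min\{z,d\},$$
$$|(X\cup Z)\triangle S|-|X\triangle S|=z-2|Z\cap S|\ge z-2\min\{z,d/2\}.$$

Since $H_X(X)=2\beta$, it follows that

$$\Gamma(X\cup Z)-\Gamma(X)\ge2\min\{z,d\}-2\min\{z,d/2\}.$$

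The right-hand side is nonnegative, and it equals $d$ when $z\ge d$. Complementing all sets gives the same bound for removing $Z\subseteq X$. By (1),

$$\Gamma(Y)-\Gamma(X)\ge d\cdot\mathbf 1\big[|Y\triangle X|\ge2d\big]\qquad\text{for all }Y.\tag{12}$$

The narrow function can be written as

$$G_X(Y)=G_0(Y)-\mathbf 1[Y\subseteq X,\ |Y|\ge M]-\mathbf 1[\bar Y\subseteq\bar X,\ |\bar Y|\ge M].$$

Thus $G_X(X)=2M-2$, and $G_X(Y)\ge G_0(Y)-1$ for $Y\ne X$. There are two cases.

- If $0<|Y\triangle X|<2d$, then $|Y|,|\bar Y|\ge0.35n\ge M$, so $G_0(Y)=2M$. By (9) and (12), $\bar f(Y)-\bar f(X)\ge\Delta$.
- If $|Y\triangle X|\ge2d$, then $G_0(Y)\ge M$ and $\theta d/n=2M\Delta$ give $\bar f(Y)-\bar f(X)\ge(1-M)\Delta+2M\Delta\ge M\Delta$. This case includes every $Y$ with $|Y\triangle X|\ge n/5$.

Flipping one element of $X\triangle S$ in $X$ raises both $G_X$ and $H_X$ by one, and lowers the distance to $S$ by one. The gap is therefore exactly $\Delta$.

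Finally, suppose $H_X(Y)\ne H_0(Y)$. By (7), after complementing both sets if necessary, $|Y\cap X|>\beta$ and $|Y\setminus X|<d$. Hence

$$|Y\triangle X|<d+|X|-\beta\le4d=n/5.\qquad\square$$
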